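# Subexponential Convergence of Mixed Monotonic Programming in Fading Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Globally optimal power allocations are needed to benchmark fast heuristics, but computing them is NP-hard. Matthiesen, Hellings, Jorswieck and Utschick proposed mixed monotonic programming (MMP) for this task. They proved that its branch-and-bound algorithm is finite under bound improving selection, and left open how to explain its observed speed. We make their convergence theorem quantitative and drop its assumption on the selection rule. We then determine how the number of iterations grows for weighted sum rate and energy efficiency maximization with $K$ users and independent fading. With high probability, MMP needs $\exp(\Theta(K\ln\ln K/\ln K))$ iterations, which is subexponential, and no other branching rule improves the order of the exponent. The conventional difference-of-monotonic bound for the sum rate needs $K^{(1+o(1))K}$ iterations. Finally, a verifiable restriction of the feasible set gives an algorithm that is always correct and, at fixed tolerance, runs in quasi-polynomial time with high probability.

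## I. Introduction

When interference is treated as noise, achievable rates are nonconcave in the transmit powers, and maximizing their sum is NP-hard [2]. Global solutions are commonly obtained by monotonic optimization [3]–[5]. A standard approach writes the objective as a difference-of-monotonic (DM) function and applies branch-and-bound.

Matthiesen *et al.* [1] generalized this approach to MMP. Their main theorem [1, Thm. 1] states that the algorithm finds an $\eta$-optimal point in finitely many iterations if the selection rule is bound improving. It gives no bound on the number of iterations. In their experiments with Rayleigh fading, MMP beats DM bounds by orders of magnitude, and both appear to scale exponentially in the number of users. They show that the MMP bound is the tighter one, an explanation repeated in the survey [6], and leave a quantitative analysis open [1, Sec. V-A].

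Existing theory does not supply this analysis. Work on convergence orders and the cluster problem [7], [8] concerns small tolerances in a fixed dimension. For Lipschitz functions, Bachoc *et al.* [9] characterize the cost of certified optimization by an instance-dependent integral, and Zhao [10] removes a logarithmic gap from that characterization. For the networks considered here, the integral is at least $K^{(1-o(1))K}$ (Section V). Random instances have been analyzed for branch-and-bound in integer programming [11], but we know of no such analysis for MMP.

In this paper, Theorem 1 strengthens [1, Thm. 1] for general MMP problems. Our main result, Theorem 2, gives matching upper and lower bounds for a class of fading models that includes the benchmarks of [1, Secs. IV-A, IV-B]. Theorem 3 gets below the lower bound by changing the feasible set. At fixed tolerance, and with high probability, the results are as follows.

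| Method | Number of iterations |
|---|---|
| Conventional DM bound | $\exp((1+o(1))K\ln K)$ |
| MMP as in [1] | $\exp(\Theta(K\ln\ln K/\ln K))$ |
| MMP on sparse power vectors | $\exp(O(\ln^8K))$ |

The upper bound for MMP rests on an exchange argument. Power that is spread over many users can be moved to a few strong users without raising the interference at any receiver.

Three ingredients have precedents. Dey *et al.* [11] also bound a best-first tree by counting the lattice points whose loss is smaller than a relaxation gap. Activating users with strong direct links, and the resulting $\ln K$ throughput under on-off power control, appear in [12]. Sparsification by sampling follows [13], [14]. All statements we need are proved below.

*Notation:* Vector inequalities are componentwise, $[r,s]=\{x:r\le x\le s\}$, and $\mathbf 1$ is the all-ones vector. For $x\ge0$, $|x|$ is the sum of the entries, and $t_q(x)$ is the sum of all but the $q$ largest entries.

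## II. Mixed Monotonic Programming

Consider
$$f^*=\max_{x\in\mathcal D}f(x),\tag{P}$$
where $\mathcal D$ is a nonempty compact subset of a box $\mathcal M_0$. After translation and uniform scaling, $\mathcal M_0\subseteq[0,1]^n$. An *MMP representation* of $f$ is a continuous function $F(x,y)$ that is nondecreasing in $x$, nonincreasing in $y$, and satisfies $F(x,x)=f(x)$. For $x\in\mathcal M=[r,s]$, it gives
$$F(r,s)\le f(x)\le F(s,r)=:U(\mathcal M).\tag{1}$$

The main example is a network of $n=K$ users with powers in $\mathcal D=\mathcal M_0=[0,1]^K$. Let $\alpha_k$ be the direct gains, $\beta_{kj}$ the cross gains, $\sigma^2>0$ the noise variance, and $w_k\in[w_0,1]$ weights, where $w_0>0$. Put
$$I_k(y)=\sigma^2+\sum_{j\ne k}\beta_{kj}y_j,\qquad R(x,y)=\sum_{k=1}^K w_k\ln\Big(1+\frac{\alpha_kx_k}{I_k(y)}\Big),$$
and $R(x)=R(x,x)$. The representation used in [1] is
$$F(x,y)=\frac{R(x,y)}{1+\phi|y|}.\tag{2}$$
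For $\phi=0$, the objective is the weighted sum rate. For $\phi>0$ and unit weights, it is the global energy efficiency up to scaling. The conventional DM representation for $\phi=0$ is
$$F_{\rm DM}(x,y)=\sum_{k=1}^K w_k\big[\ln(\alpha_kx_k+I_k(x))-\ln I_k(y)\big].\tag{3}$$

## III. Global Optimal Solution of (P)

We recall the algorithm of [1], with its optional termination test included.

> **Algorithm 1**
>
> **Step 0 (Initialization).** Set $\mathscr R=\{\mathcal M_0\}$. Let $\gamma$ be the value of a known feasible point, or $-\infty$.
>
> **Step 1 (Branching).** Remove a box from $\mathscr R$ and halve it along a longest side.
>
> **Step 2 (Reduction).** Optionally shrink the halves, losing no feasible point with $f>\gamma$.
>
> **Step 3 (Incumbent).** Evaluate $f$ at a feasible point of each half that has one. Update the best value $\gamma$.
>
> **Step 4 (Pruning).** Add to $\mathscr R$ the halves that meet $\mathcal D$ and have $U>\gamma+\eta$.
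>
> **Step 5 (Termination).** If no box in $\mathscr R$ has $U>\gamma+\eta$, return the best point. Otherwise go to Step 1.

Two selection rules are used in [1]. *Best-first* takes a box with the largest bound, and *oldest-first* takes a box created earliest.

Let $N$ be the number of iterations. Fix an integer $L\ge1$ such that $F(s,r)-F(r,s)\le\eta$ for all boxes in $\mathcal M_0$ with sides at most $2^{-L}$. It exists by uniform continuity. When $\mathcal D=\mathcal M_0$, let $\chi(F)$ be the least number of subboxes with $U\le f^*+\eta$ that cover $\mathcal M_0$.

Suppose that $\mathcal M_0=[0,1]^n$ and that $\mathcal D$ is *normal*, i.e., $x\in\mathcal D$ implies $[0,x]\subseteq\mathcal D$. A box then meets $\mathcal D$ exactly when its lower corner is feasible. The *basic version* of Algorithm 1 evaluates this corner in Step 3, omits Step 2, and breaks ties between longest sides by the smallest index.

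For the basic version, let $V_d$ be the set of lower corners at depth $d$ of the unpruned bisection tree, and put $h_d=2^{-\lfloor(d-1)/n\rfloor}$. A box of depth $d\ge1$ has sides at most $h_d$, and its corner coordinates are multiples of $h_d/2$. The set $V_{d-1}$ contains every point of $[0,1)^n$ whose coordinates are multiples of $h_d$. Define
$$\tau_d=f^*\quad\text{(best-first)},\qquad \tau_d=\max_{x\in V_{d-1}\cap\mathcal D}f(x)\quad\text{(oldest-first)}.$$

**Theorem 1.**

(a) *Under every selection rule, Algorithm 1 returns an $\eta$-optimal point. It selects only boxes of depth less than $nL$, so $N<2^{nL}$.*

(b) *Consider the basic version with best-first or oldest-first selection. Let $q,m\ge1$ be integers such that every box $[r,s]$ of depth $d>q$ with $r\in\mathcal D$ and $U\ge\tau_d$ satisfies $t_q(r)\le mh_d/2$. Then*
$$N\le2^{q+1}+nL\,(n2^L)^q\binom{n+m}{m}.\tag{4}$$

(c) *If $\mathcal D=\mathcal M_0$, then $N\ge(\chi(F)-1)/(4n+1)$. This holds for arbitrary axis-parallel cuts, selection rules and incumbents, with or without the reduction of [1, Sec. III-B].*

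*Proof.* (a) This is a standard uniform continuity argument. By (1), a feasible half with sides at most $2^{-L}$ has $U\le\gamma+\eta$ after Step 3 and is pruned. Each coordinate is therefore halved at most $L$ times along any path, which bounds the depth. At termination, every feasible point was either removed in Step 2 or lies in a box with $U\le\gamma+\eta$. Hence $f^*\le\gamma+\eta$.

(b) We first show that each selected box of depth $d>q$ has $U\ge\tau_d$.

Under best-first selection, the selected box has $U>\gamma+\eta$. This suffices if $f^*\le\gamma+\eta$. Otherwise no box containing a maximizer has been pruned, so the largest bound in $\mathscr R$ is at least $f^*$.

Under oldest-first selection, boxes are processed in order of depth. When a box of depth $d$ is created, every feasible point of $V_{d-1}$ has been evaluated or lies in a pruned box. Thus $\tau_d\le\gamma+\eta$, and the new box is kept only if $U>\tau_d$.

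Boxes of equal depth have distinct lower corners. For the corner of a selected box, the positions and values of the $q$ largest entries can be chosen in at most $(n2^L)^q$ ways. The other entries, divided by $h_d/2$, are nonnegative integers with sum at most $m$. This leaves at most $\binom{n+m}{m}$ choices. Summing over depths, and adding the fewer than $2^{q+1}$ boxes of depth at most $q$, gives (4).

(c) The reduction of [1] removes at most $2n$ boxes from each half, and each of them has $U\le\gamma$. These boxes and the $N+1$ leaves of the final tree cover $\mathcal M_0$. Hence $\chi(F)\le4nN+N+1$. ∎

*Remark 1 (Subexponential Convergence).* Suppose that, for a positive function $g$ and a number $a\ge2$, all boxes with feasible lower corner $r$ and sides at most $h$ satisfy
$$U([r,s])-f(r)\le nh\,g(r),\qquad f^*-f(r)\ge a\,g(r)\,t_q(r).$$
Then (b) applies to best-first selection with $m=\lceil2n/a\rceil$. The number of iterations is $e^{o(n)}$ whenever $a\to\infty$ and $q(L+\ln n)=o(n)$. ◊

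## IV. Application to Interference Networks

Let all gains be independent. The direct gains have one common law and the cross gains another, and neither depends on $K$. We assume that both laws have bounded densities and, for some $\kappa>1$, satisfy
$$\Pr(g\le t)\ge t^\kappa\quad(0<t\le1/\kappa),\qquad e^{-\kappa t}\le\Pr(g\ge t)\le e^{-t/\kappa}\quad(t\ge\kappa).$$
This covers the Rayleigh fading of [1], Rician fading, and Nakagami fading with shape parameter at least one.

The positive constants $c$ and $C$ depend only on the two laws and on $\sigma^2,\phi,w_0$. They may change from line to line. We take $K$ large, and *w.h.p.* means with probability tending to one as $K\to\infty$.

**Theorem 2.** *W.h.p., the following hold for all weights and all $\eta\in[1/K,1]$.*

(a) *With representation (2) and best-first or oldest-first selection, the basic version of Algorithm 1 satisfies*
$$N\le\exp\Big(C\,\frac{K\ln\ln K}{\ln K}\Big).$$

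(b) *For the same representation,*
$$\chi(F)\ge\exp\Big(c\,\frac{K\ln\ln K}{\ln K}\Big).$$

(c) *For $\phi=0$ and representation (3), $\chi(F_{\rm DM})\ge(cK/\ln K)^K$. Under every selection rule, the basic version satisfies $N\le(CK/\eta)^K$.*

By Theorem 1(c), the lower bounds on $\chi$ carry over to $N$ for every branching rule, after adjusting $c$.

For the proof, write
$$\Lambda=\ln K,\qquad \ell(a)=\ln(eK/a),\qquad q=\lceil K/\Lambda^2\rceil .$$
Let $B$ be the matrix with off-diagonal entries $\beta_{kj}$ and ones on the diagonal. Since $\sigma^2$ is fixed,
$$I_k(x)\ge c\,(1+(Bx)_k)\qquad\text{for }x\in[0,1]^K.\tag{5}$$

We repeatedly use the following *averaging fact*. If $b$ is a positive integer and $0\le u_j\le|u|/b$ for all $j$, with $u\ne0$, then $u/|u|$ is a convex combination of uniform distributions on $b$-element sets. Indeed, these distributions are the vertices of the polytope $\{y:0\le y_j\le1/b,\ |y|=1\}$.

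### A. Typical Channels

**Lemma 1.** *W.h.p., the following hold.*

(i) *For all $a,b\ge1$, the entries of every $a\times b$ submatrix of $B$ have geometric mean at least $c\,(a/K)^{4/b}(b/K)^{4/a}$.*

(ii) *Any $a$ direct gains have sum at most $Ca\,\ell(a)$. At least $0.9K$ direct gains are at least $c$.*

(iii) *All gains are at most $C\Lambda$. Every row sum and column sum of the cross gains lies in $[cK,CK]$.*

*Proof.* The bounded density gives a constant $m_0\ge1$ with $\mathbb E B_{kj}^{-1/2}\le m_0$. By Markov's inequality, a fixed submatrix has geometric mean at most $y$ with probability at most $(m_0\sqrt y)^{ab}$. Take
$$y=e^{-8}m_0^{-2}(a/K)^{4/b}(b/K)^{4/a}.$$
There are at most $(eK/a)^a(eK/b)^b$ submatrices of this size, and $4ab\ge2a+2b$. Hence (i) fails with probability at most
$$\Big(\sum_{a=1}^K\Big(\frac a{eK}\Big)^a\Big)^2\le\Big(\sum_{a\ge1}\frac{ae^{-a}}K\Big)^2\le K^{-2}.$$

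The gains have an exponential moment. For large $C$, a fixed set of $a$ direct gains therefore has sum above $Ca\,\ell(a)$ with probability at most $e^{-2a\ell(a)}$. There are at most $e^{a\ell(a)}$ such sets, and $\sum_ae^{-a\ell(a)}\le1/K$. The remaining claims follow from the tail assumption, Chernoff's inequality and a union bound. ∎

Assume from now on that these properties hold. For $u$ and $b$ as in the averaging fact, and any set $A$ of $a$ receivers, part (i) and the arithmetic-geometric mean inequality give
$$\frac1a\sum_{k\in A}(Bu)_k\ge c\,|u|\,(a/K)^{4/b}(b/K)^{4/a}.\tag{6}$$

**Lemma 2.** *Let $x\in[0,1]^K$ and $P=1+|x|$. Sort the values $I_k(x)$ as $I_{(1)}\le\dots\le I_{(K)}$. Then*
$$I_{(1)}\ge cP/K^{4/5},\qquad I_{(a)}\ge cP/\ell(a)\quad\text{for }a\ge\Lambda.\tag{7}$$
*If $|x|\ge\Lambda+2$, then $I_{(a)}\ge cP$ for all $a\ge\Lambda$. Moreover, every set $A$ of $a\ge q$ users satisfies*
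$$\sum_{k\in A}\frac{1+\alpha_k}{I_k(x)}\le\frac{Ca\,\ell(a)^2}P.\tag{8}$$

*Proof.* Let $b=\lfloor|x|\rfloor$ and $a\ge\Lambda$. If $b\ge\ell(a)$, both powers in (6) are at least $e^{-4}$. Applying (5) and (6) to the $a$ receivers with least interference gives $I_{(a)}\ge cP$. This case always applies when $|x|\ge\Lambda+2$. If $b<\ell(a)$, then $P\le3\ell(a)$, and $I_{(a)}\ge\sigma^2$ suffices.

The bound on $I_{(1)}$ is trivial for $P\le K^{4/5}$. For larger $P$, (6) with $a=1$ gives $I_{(1)}\ge cP(P/K)^4\ge cP/K^{4/5}$.

The $i$-th largest direct gain is at most $C\ell(i)$. By the rearrangement inequality and (7), the sum in (8) is at most
$$\frac CP\Big(\Lambda^2K^{4/5}+\sum_{i\le a}\ell(i)^2\Big).$$
Here $\Lambda^2K^{4/5}\le q$ and $\sum_{i\le a}\ell(i)^2\le\int_0^a\ell(t)^2\,dt\le5a\,\ell(a)^2$. ∎

Taking $a=K$ in (8) controls the error of the MMP bound. For $x\in[0,1]^K$, $y\ge0$ and $h\ge0$,
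$$R(y+h\mathbf1,x)-R(y,x)\le h\sum_k\frac{\alpha_k}{I_k(x)}\le\frac{ChK}{1+|x|}.\tag{9}$$

### B. The Optimal Sum Rate

**Lemma 3.** *There are constants $c_0>0$ and $\varepsilon\in(0,1/10]$ such that, w.h.p.:*

(i) *$R(x)\le C\Lambda$ for all $x\in[0,1]^K$.*

(ii) *Some $x^\circ\in\{0,\frac12\}^K$, supported on the indices $j\le\sqrt K$, has $R(x^\circ)\ge c_0\Lambda$.*

(iii) *$R(x)\le c_0\Lambda/2$ for all $x\in[0,1]^K$ with $1+|x|\ge K^{1-\varepsilon}$.*

*Proof.* (i) Consider only users with $x_k>0$. Put $z_k=\alpha_kx_k/I_k(x)$ and $y_k=\min\{z_k,1\}$. Then
$$\sum_{j\ne k}\beta_{kj}\frac{x_j}{x_k}\le\frac{\alpha_k}{z_k}.\tag{10}$$
Multiply by $y_k^2$, sum over $k$, and pair the terms $(k,j)$ and $(j,k)$. The arithmetic-geometric mean inequality yields
$$\sum_{k\ne j}y_ky_j\sqrt{\beta_{kj}\beta_{jk}}\le C\Lambda|y|.$$

On the other hand, every set $A$ of $a$ users satisfies
$$\sum_{k,j\in A,\ k\ne j}\sqrt{\beta_{kj}\beta_{jk}}\ge c\,(a^2-\Lambda^2).$$
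This is trivial for $a<\Lambda$ and follows from Lemma 1(i) for $a\ge\Lambda$. Include each $k$ in $A$ independently with probability $y_k$ and take expectations. We obtain $c(|y|^2-\Lambda^2)\le C\Lambda|y|$, so $|y|\le C\Lambda$.

Now let $A=\{k:z_k\ge1\}$, which has $a\le|y|\le C\Lambda$ elements. Since
$$R(x)\le|y|+\sum_{k\in A}\ln z_k,$$
it remains to bound the last sum. For $a\le1$, use $z_k\le C\Lambda$. For $a\ge2$, restrict (10) to $j\in A$, apply the arithmetic-geometric mean inequality, and multiply over $k\in A$. The transmit powers cancel, leaving
$$\sum_{k\in A}\ln z_k\le a\ln\frac{C\Lambda}{a-1}-\frac1{a-1}\sum_{k,j\in A}\ln B_{kj}.$$
The first term is at most $2C\Lambda$ because $\ln t\le t$. By Lemma 1(i), the second contributes at most $(Ca^2+8a\Lambda)/(a-1)=O(\Lambda)$.

(ii) Let $T=\{j\le\sqrt K:\alpha_j\ge\Lambda/(4\kappa)\}$, and let $x^\circ$ equal $\frac12$ on $T$ and zero elsewhere. Each index qualifies with probability at least $K^{-1/4}$, so $|T|\ge K^{1/5}$ w.h.p. The cross gains are independent of $T$. Hence the mean of $I_k(x^\circ)$ over $T$ is at most $C|T|$ w.h.p. Rates are convex in the interference, so
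$$R(x^\circ)\ge w_0|T|\ln(1+c\Lambda/|T|)\ge c_0\Lambda.$$

(iii) Let $P=1+|x|\ge K^{1-\varepsilon}$, and use $R(x)\le\sum_k\alpha_kx_k/I_k(x)$. By (7), the receivers of rank less than $\Lambda$ contribute at most $C\Lambda^2K^{4/5}/P=o(1)$. All others have $I_k(x)\ge cP$. By averaging and Lemma 1(ii), they contribute at most
$$C\ell(\lfloor|x|\rfloor)\le C(\varepsilon\Lambda+2).$$
The constants here do not depend on $\varepsilon$, so a small enough $\varepsilon$ proves the claim. ∎

### C. Moving Power to Strong Users

Fix $\varepsilon$ as in Lemma 3 and put $e_0=\lceil\ln\Lambda\rceil$. For a set $E$ of $e_0$ receivers, define
$$T_E=\Big\{j\notin E:\ \alpha_j\ge\frac{\varepsilon\Lambda}{3\kappa},\ \ \beta_{kj}\le\Lambda^{-9}\text{ for all }k\in E\Big\}.$$
These users have strong direct links and cause almost no interference at $E$.

**Lemma 4.** *W.h.p., for every such $E$ and every $k$,*
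$$|T_E|\ge K^{1-\varepsilon/2},\qquad\sum_{j\in T_E\setminus\{k\}}(\beta_{kj}+\beta_{jk})\le C|T_E|.$$

*Proof.* Fix $E$. The users outside $E$ belong to $T_E$ independently, each with probability at least $K^{-\varepsilon/3}\Lambda^{-9\kappa e_0}=K^{-\varepsilon/3-o(1)}$.

The set $T_E$ depends only on the direct gains and on the rows of $B$ indexed by $E$. Terms of the sum from these rows are at most $\Lambda^{-9}$, and all other terms are independent of $T_E$. By Chernoff's inequality, the claims fail for a given pair $(E,k)$ with probability at most $2\exp(-cK^{1-\varepsilon/2})$. There are at most $K^{e_0+1}$ pairs. ∎

**Lemma 5 (Exchange).** *W.h.p., for every $r\in[0,1)^K$ with $P=1+|r|<K^{1-\varepsilon}$, there is an $x\in[0,1)^K$ with $|x|\le|r|$, with $I_k(x)\le I_k(r)$ for all $k$, and with*
$$R(x,r)\ge R(r)+\frac{c\,\Lambda\,t_q(r)}P.\tag{11}$$

*Proof.* If $t_q(r)=0$, take $x=r$. Otherwise let $\theta$ be the $q$-th largest entry of $r$, and put $u_j=\min\{r_j,\theta\}$ and $\mu=|u|$. Then $\mu\ge t_q(r)$ and $u_j\le\mu/q$. We remove the power $u$ and give a fixed fraction of it to strong users.

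*Interference removed.* Let $E$ consist of $e_0$ receivers with the smallest values of $(Bu)_k$. Apply (6) with $b=q$, first to a single receiver and then to $E$. We have $(q/K)^4\ge\Lambda^{-8}$ and $(q/K)^{4/e_0}\ge e^{-8}$. After subtracting the negligible diagonal term $u_k\le\mu/q$, this gives
$$\sum_{j\ne k}\beta_{kj}u_j\ge\begin{cases}c\mu\Lambda^{-8},&k\in E,\\ c\mu,&k\notin E.\end{cases}\tag{12}$$

*Interference added.* Let $T=\{j\in T_E:r_j\le\frac12\}$. At most $2P$ users are excluded, so $|T|\ge|T_E|/2$. For a small constant $c_1\le1$, set
$$v=c_1\mu/|T|,\qquad x=r-u+v\mathbf1_T,$$
where $\mathbf1_T$ is the indicator vector of $T$. Then $|x|\le|r|$. Also $v\le2K^{-\varepsilon/2}<\frac12$, so $x\in[0,1)^K$.

The added interference is at most $c_1\mu\Lambda^{-9}$ at receivers in $E$. By Lemma 4, it is at most $2Cc_1\mu$ at all others. For small $c_1$, comparison with (12) gives $I_k(x)\le I_k(r)$ for every $k$.

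*Rate lost.* Averaging and (8) with $a=q$ give
$$R(r)-R(r-u,r)\le\sum_k\frac{\alpha_ku_k}{I_k(r)}\le\frac{C\mu(\ln\Lambda)^2}P.$$

*Rate gained.* Lemma 4 gives $\sum_{j\in T}I_j(r)\le CP|T|$. Since $\alpha_j\ge c\Lambda$ on $T$, $|x|\le P$, and $|T|\ge\Lambda$,
$$\sum_{j\in T}\Big(\frac{I_j(r)}{\alpha_j}+x_j\Big)\le\frac{CP|T|}\Lambda.$$
Concavity of the logarithm and the arithmetic-harmonic mean inequality now yield
$$R(x,r)-R(r-u,r)\ge w_0\sum_{j\in T}\frac v{I_j(r)/\alpha_j+x_j}\ge\frac{c\mu\Lambda}P.$$
The gain dominates the loss because $(\ln\Lambda)^2=o(\Lambda)$. This proves (11). ∎

### D. Proof of Theorem 2

Assume that the conclusions of Lemmas 1–5 hold. Then $f^*+\eta\le C\Lambda$. Both representations have Lipschitz constants polynomial in $K$, so we may take $L\le C\Lambda$.

*Part (a).* Let $[r,s]$ have depth $d>q$, and write $h=h_d$ and $P=1+|r|$. Suppose that
$$t_q(r)>C_1hK/\Lambda\tag{13}$$
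for a large constant $C_1$. We construct a point $y\in V_{d-1}$ with
$$|y|\le|r|,\qquad R(y)>R(s,r).\tag{14}$$

First let $P\ge K^{1-\varepsilon}$. Since $P\ge t_q(r)$, Lemma 3(iii), (9) and (13) give
$$R(s,r)\le c_0\Lambda/2+C\Lambda/C_1<c_0\Lambda.$$
Take $y=x^\circ$. It lies in $V_{d-1}$ because $d-1\ge q\ge\sqrt K$, and $|x^\circ|\le\sqrt K\le|r|$.

Now let $P<K^{1-\varepsilon}$. Take $x$ from Lemma 5 and round each coordinate down to a multiple of $h$. The resulting point $y$ lies in $V_{d-1}$, and it satisfies $|y|\le|r|$ and $I_k(y)\le I_k(r)$ for all $k$. Using (11), and (9) twice,
$$R(y)\ge R(y,r)\ge R(x,r)-\frac{ChK}P\ge R(s,r)+\frac{c\Lambda\,t_q(r)-2ChK}P.$$
For large $C_1$, the last fraction is positive by (13).

In both cases, (14) implies $U([r,s])<f(y)\le\tau_d$. Theorem 1(b) therefore applies with $m=\lceil2C_1K/\Lambda\rceil$. In (4),
$$(K2^L)^q\le e^{CK/\Lambda},\qquad\binom{K+m}m\le\Big(\frac{e(K+m)}m\Big)^m\le e^{CK\ln\Lambda/\Lambda}.$$
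This proves (a).

*Part (b).* Let $t=C_2\Lambda/K$ for a large constant $C_2$, and let $\rho=\Lambda^{-1/2}$. Draw a point $X$ with independent coordinates, each equal to $t$ with probability $\rho$ and to zero otherwise. Consider a box $[r,s]$ with $U\le f^*+\eta$ that contains $X$ with positive probability. Then $r\le t\mathbf1$.

If $r$ has more than $1/t$ nonzero entries, then
$$\Pr(X\in[r,s])\le\rho^{1/t}=\exp\Big(-\frac{K\ln\Lambda}{2C_2\Lambda}\Big).\tag{15}$$

Otherwise $|r|\le1$, so $\sum_kI_k(r)\le CK$. By Markov's inequality and Lemma 1(ii), at least $0.8K$ users have $\alpha_k/I_k(r)\ge c$. If at least $K/2$ coordinates had $s_k\ge t$, we would obtain
$$U([r,s])\ge\frac{0.3Kw_0\ln(1+ct)}{1+\phi}>f^*+\eta$$
for large $C_2$. Hence more than $K/2$ coordinates have $s_k<t$, and
$$\Pr(X\in[r,s])\le(1-\rho)^{K/2}\le e^{-K/(2\sqrt\Lambda)}.$$

For large $K$, this is smaller than the bound in (15). The probabilities of the boxes in a cover sum to at least one, which proves (b).

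*Part (c).* For any box $[r,s]$, Lemma 1(iii) gives
$$F_{\rm DM}(s,r)\ge w_0\sum_k\ln\frac{I_k(s)}{I_k(r)}\ge w_0\sum_k\frac{I_k(s)-I_k(r)}{I_k(s)}\ge c\,|s-r|.$$
A box with bound at most $f^*+\eta$ thus has $|s-r|\le C\Lambda$, and its volume is at most $(C\Lambda/K)^K$. This proves the lower bound.

Conversely, a selected box of depth $d\ge1$ was kept after $f(r)$ had been evaluated. By Lemma 1(iii) and (8),
$$\eta<F_{\rm DM}(s,r)-f(r)\le\sum_k\frac{CKh_d}{I_k(r)}\le\frac{CK^2h_d}{1+|r|}.$$
The integer vector $2r/h_d$ therefore has sum at most $m=\lceil2CK^2/\eta\rceil$. Each of the $KL$ depths contributes at most $\binom{K+m}K\le(e+em/K)^K$ boxes. This proves the upper bound. ∎

*Remark 2 (Choice of Representation).* Let $\phi=0$. The $k$-th term of $R(s,r)$ is the exact maximum of the $k$-th weighted rate over $[r,s]$. Thus Theorem 2(b) also holds for every representation that bounds the rates separately and adds the results. ◊

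### E. Sparse Power Allocations

Theorem 2(b) concerns covers of the whole cube. It can be circumvented by first certifying that few users need to be active. We count arithmetic operations, comparisons and logarithms at unit cost.

**Theorem 3.** *For $\eta\in[1/K,1]$, there is a deterministic algorithm that returns an $\eta$-optimal solution for every channel realization and, w.h.p., uses at most $\exp(C\eta^{-2}\ln^8K)$ operations.*

*Proof.* Let $b=\lceil\Lambda\rceil$. Test whether all gains are at most $C\Lambda$ and all $b\times b$ submatrices of $B$ have arithmetic mean at least $c$. This takes $K^{O(\Lambda)}$ operations and succeeds w.h.p. by Lemma 1. If the test fails, run Algorithm 1 on the whole cube. The rest of the proof uses only the tested properties.

Let $p$ be a maximizer, and let $H$ consist of $b$ receivers with the smallest values of $(Bp)_k$. If $|p|\ge b$, averaging and (5) give
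$$I_k(p)\ge c\,|p|\qquad\text{for }k\notin H.\tag{16}$$
Whether or not $|p|\ge b$, it follows that $R(p)\le\sum_k\alpha_kp_k/I_k(p)\le C\Lambda^2$.

Choose $\delta=c\eta/\Lambda^2$ so that $\delta R(p)\le\eta/6$. With a large constant $C_3$, put
$$P_0=\frac{C_3\Lambda^2}\delta,\qquad\theta=\frac{P_0}{\max\{P_0,|p|\}},\qquad\lambda=\min\Big\{1,\frac{\delta\sigma^2}{\max_k\alpha_k}\Big\}.$$
Define a random vector $X$ with independent coordinates. For $k\in H$, set $X_k=p_k$. For $k\notin H$, let $y_k=\max\{p_k,\lambda\}$, and set $X_k=y_k$ with probability $\theta p_k/y_k$ and $X_k=0$ otherwise. Then $\mathbb EX\le p$, and the expected number of active users is at most
$$b+P_0/\lambda\le C\eta^{-2}\Lambda^7.$$

The interference $I_k(X)$ is independent of $X_k$, and its mean $\bar I_k$ is at most $I_k(p)$. By Jensen's inequality, a user whose power is deterministically unchanged loses no rate in expectation. For any other user, Jensen's inequality and $\ln(1+z)\ge z/(1+z)$ bound the expected rate from below by
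$$\frac{\theta\alpha_kp_k}{\bar I_k+\alpha_ky_k}.$$
The denominator is at most $(1+\delta)\theta I_k(p)$ in both possible cases:

- If $\theta=1$, then $y_k=\lambda$, and $\alpha_k\lambda\le\delta\sigma^2\le\delta I_k(p)$.
- If $\theta<1$, the denominator is at most $\theta I_k(p)+C\Lambda^2$, while (16) gives $\theta I_k(p)\ge cP_0$. A large $C_3$ suffices.

Since $\ln(1+z)\le z$, we conclude that $\mathbb ER(X)\ge R(p)/(1+\delta)$.

The random variable $\Delta=f^*\cdot(1+\phi|X|)-R(X)$ satisfies
$$0\le f^*-f(X)\le\Delta,\qquad\mathbb E\Delta\le\delta R(p)\le\eta/6.$$
Apply Markov's inequality to $\Delta$ and to the number of active users. Some outcome is $\eta/2$-optimal and has at most $S=\lceil3C\eta^{-2}\Lambda^7\rceil$ active users.

The vectors in $[0,1]^K$ with at most $S$ nonzero entries form a compact normal set. Run the basic version of Algorithm 1 on this set with oldest-first selection and tolerance $\eta/2$. Its output is $\eta$-optimal for the original problem. By Theorem 1(a), only $KL$ depths occur, with $L\le C\Lambda$. Each has at most $(K2^L)^S$ feasible corners, and each iteration costs polynomially many operations in $K$. ∎

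## V. Discussion

Theorem 2 shows that the advantage of MMP over the conventional DM bound is more than a smaller base of an exponential. On the random networks used as benchmarks in [1], one method is subexponential and the other superexponential. The two selection rules of [1] achieve the same order of the exponent, and neither different cuts nor the reduction procedure can improve that order.

A Lipschitz analysis cannot detect this. The slope of $f$ at the origin shows that any Lipschitz constant $\mathcal L$ in the maximum norm is at least $cK$. By Lemma 3, the complexity measure of [9], [10] therefore satisfies
$$\mathcal L^K\int_{[0,1]^K}\frac{dx}{(f^*-f(x)+\eta)^K}\ge\Big(\frac{cK}{\ln K}\Big)^K .$$
MMP does better because its bounding error (9) and the gain (11) carry the same factor $1/P$, while the gain has an extra factor $\ln K$ from the strongest links.

Theorems 2 and 3 are asymptotic, and their constants are too large to predict run times at the network sizes simulated in [1]. They hold with high probability, and so apply to averages over any fixed number of channel draws. We make no claim about the expectation, which rare channels could dominate. The leading constant in the MMP exponent remains open, as do extensions to minimum rate constraints and to geometric path loss.

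## References

[1] B. Matthiesen, C. Hellings, E. A. Jorswieck, and W. Utschick, "Mixed monotonic programming for fast global optimization," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1910.07853.

[2] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[3] H. Tuy, "Monotonic optimization: Problems and solution approaches," *SIAM J. Optim.*, vol. 11, no. 2, 2000.

[4] H. Tuy, F. Al-Khayyal, and P. T. Thach, "Monotonic optimization: Branch and cut methods," in *Essays and Surveys in Global Optimization*. Springer, 2005.

[5] L. P. Qian, Y. J. Zhang, and J. Huang, "MAPEL: Achieving global optimality for a non-convex wireless power control problem," *IEEE Trans. Wireless Commun.*, vol. 8, no. 3, 2009.

[6] Y.-F. Liu *et al.*, "A survey of recent advances in optimization methods for wireless communications," arXiv:2401.12025, 2024.

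[7] A. Schöbel and D. Scholz, "The theoretical and empirical rate of convergence for geometric branch-and-bound methods," *J. Global Optim.*, vol. 48, no. 3, 2010.

[8] K. Du and R. B. Kearfott, "The cluster problem in multivariate global optimization," *J. Global Optim.*, vol. 5, 1994.

[9] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," in *Proc. NeurIPS*, 2021. arXiv:2102.01977.

[10] R. Zhao, "The instance-dependent price of certified Lipschitz optimization," arXiv:2612.00986, 2026.

[11] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2021.

[12] M. Ebrahimi, M. A. Maddah-Ali, and A. K. Khandani, "Throughput scaling laws for wireless networks with fading channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

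[13] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, vol. 199, 1994.

[14] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM Conf. Electronic Commerce*, 2003.
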